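\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[most]{tcolorbox}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[2]{\mathrm{Prob}(#1 \mid #2)}
\newcommand{\realworld}{\omega^{\star}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Out}{\mathrm{Out}}
\newtcolorbox{reduction}{title={Reduction},colback=cyan!5!white}

\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}[coro]{Lemma}
\newtheorem{theo}[coro]{Theorem}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hspace{\stretch{1}}QED\par\medskip}

\begin{document}
\title{Tight Approximability of Persuasion\\ under Randomised FPT $\neq$ W[1]}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{woj},
a speaker chooses which true facts to disclose
so that a Bayesian listener gives a high probability to some claim.
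Grastien \cite{gra} found an error in the original hardness proof,
showed that the problem is polynomial when the speaker needs certainty,
and proved that it is \textsc{np}-hard in general.
In that reduction, the best achievable probability tends to $1/2$ on positive and negative instances alike.
This leaves open how close an efficient speaker can get to the optimum.

We answer this question up to a constant factor, under a hypothesis from parameterised complexity.
Let $N$ be the number of possible worlds.
\begin{itemize}
\item
  The best probability can be approximated in polynomial time within a factor $O(N/\log N)$,
  and within $O(\sqrt{N/\log N})$ if the prior is uniform (Theorem~\ref{theo::algo}).
\item
  Both exponents are optimal unless \textsc{p = np}.
  For every fixed threshold $\tau \in (0,1)$ and every small $\varepsilon > 0$,
  it is \textsc{np}-hard to tell whether the speaker can reach $\tau$
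  or cannot exceed $N^{\varepsilon-1}$.
  The same holds for uniform priors with $N^{\varepsilon-1/2}$ (Theorem~\ref{theo::np}).
\item
  Our main result is that the logarithms are optimal too,
  assuming that \textsc{Clique} has no randomised fixed-parameter algorithm.
  Neither ratio can be improved by any computable factor that increases to infinity
  (Theorem~\ref{theo::main}).
  In this sense, the best polynomial-time ratios are
  $\Theta(N/\log N)$ and $\Theta(\sqrt{N/\log N})$.
\end{itemize}

We know of no earlier approximation bounds for this problem.
The closely related task of mining a confident association rule with a given item in its head
is \textsc{np}-hard \cite{bbl}.
Hardness within $n^{1-\varepsilon}$ is known for maximum subset intersection \cite{cp}
and for a different model of persuasion with evidence \cite{hmp},
and our \textsc{np}-hardness proof is in the same spirit.
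The main result needs another approach.
It builds on the reduction from \textsc{Clique} to \textsc{Set Cover}
reported by Guruswami and Ren \cite{gr};
Lin and Zheng \cite{lz} independently gave a similar framework.
Section~\ref{sec::tight} explains what we borrow from it.

\section{Notation and Problem Definition}

We keep the terminology of \cite{gra}.
A \emph{probability space} $P = \tuple{\Omega,F,\pi}$ consists of
a set $\Omega$ of $N \ge 2$ \emph{worlds},
an explicitly listed family $F \subseteq 2^\Omega$ of \emph{events},
and a distribution $\pi$ on $\Omega$ with rational values.
Some world $\realworld$ of positive probability lies in every event.
We write $\pi(S)$ for the total probability of a set $S$.
In reductions, we give \emph{weights} to the worlds and take $\pi$ proportional to them.

An \emph{observation} is a subfamily $R \subseteq F$.
It \emph{retains} the worlds of $\bigcap R$, with $\bigcap \emptyset = \Omega$,
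and \emph{rejects} the others.
For a \emph{goal} $E \subseteq \Omega$, let
\[
  \prob{E}{R} = \frac{\pi(E \cap \bigcap R)}{\pi(\bigcap R)}
  \qquad\text{and}\qquad
  \opt = \max_{R \subseteq F}\ \prob{E}{R}.
\]
Given a \emph{persuasion problem instance} (PPI) $\tuple{P,E,\tau}$,
\textsc{Persuasion} asks whether $\opt \ge \tau$.
The PPI is \emph{uniform} if all worlds have probability $1/N$.
An algorithm has \emph{ratio} $\rho(N)$
if it returns an observation $R$ with $\prob{E}{R} \ge \opt/\rho(N)$.
Randomised algorithms must succeed with probability at least $2/3$.

\begin{defi}
  For a rational $\tau \in (0,1)$ and a function $\sigma$,
  $(\tau,\sigma)$-\textsc{Persuasion} is \textsc{Persuasion} with threshold $\tau$
  under the promise that $\opt \ge \tau$ or $\opt \le \sigma(N)$.
\end{defi}

An algorithm of ratio $\rho$ solves this problem whenever $\sigma(N) < \tau/\rho(N)$:
answer yes iff its observation achieves at least $\tau/\rho(N)$.

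Logarithms are in base $2$.
We use two standard Chernoff bounds.
If $\xi$ is binomial with mean $\mu > 0$, and $t \ge \mu$, then
\begin{equation}\label{eq::chernoff}
  \Pr[\xi \le \mu/2] \le \exp(-\mu/8)
  \qquad\text{and}\qquad
  \Pr[\xi \ge t] \le (3\mu/t)^t.
\end{equation}

\section{Approximate Persuasion}

For $T \subseteq E$, let $R_T = \{f \in F \mid T \subseteq f\}$
be the largest observation that retains $T$.
Grastien considers these observations for singletons when $\tau = 1$.
We combine them with the partitioning technique of Halld\'orsson \cite{hal}.

\begin{theo}\label{theo::algo}
  For every constant $C \ge 1$, there is a deterministic polynomial-time algorithm
  whose ratio is $\lceil N/(C\log N) \rceil$ in general
  and $\lceil \sqrt{N/(C \log N)} \rceil$ on uniform PPIs.
\end{theo}

\begin{proof}
  We may assume $E \neq \emptyset$.
  Let $b = \lceil C \log N \rceil$,
  and split $E$ into $t = \lceil |E|/b \rceil$ blocks of at most $b$ worlds.
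  The algorithm tries the empty observation
  and every $R_T$ such that $T$ is a subset of a block.
  It returns the best of these $O(N^{C+1})$ candidates.

  Let $R$ be optimal.
  Some block meets $E \cap \bigcap R$ in a set $T$ with $\pi(T) \ge \pi(E \cap \bigcap R)/t$.
  Every event of $R$ contains $T$, so $R \subseteq R_T$
  and $T \subseteq \bigcap R_T \subseteq \bigcap R$.
  Therefore
  \[
    \prob{E}{R_T} \ \ge\ \frac{\pi(T)}{\pi(\bigcap R)} \ \ge\ \frac{\opt}{t},
  \]
  which gives the first ratio.

  Suppose now that the PPI is uniform.
  If $|E| \le \sqrt{Nb}$, then $t \le \lceil \sqrt{N/b} \rceil$.
  Otherwise, the empty observation achieves $|E|/N \ge \sqrt{b/N} \ge \opt \cdot \sqrt{b/N}$.
\end{proof}

\section{Complexity of Approximate Persuasion}

We first show that the exponents $1$ and $1/2$ cannot be lowered unless \textsc{p = np}.
The reduction is short, and it introduces the three types of worlds used in the main proof.

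\subsection{Independent Set}

A set of vertices of a graph is \emph{independent} if it contains no edge.
We use the theorem of H\aa stad \cite{has}, as derandomised by Zuckerman \cite{zuc}, in its gap form.
For every fixed integer $q \ge 4$, it is \textsc{np}-hard to distinguish
$n$-vertex graphs with an independent set of size at least $n^{1-1/q}$ (\emph{positive} graphs)
from those whose independent sets all have size at most $n^{1/q}$ (\emph{negative} graphs).
We may assume that $n$ exceeds any given constant.

\subsection{Reduction}

The worlds play three roles.
\begin{itemize}
\item $X$-worlds lie outside the goal and are never rejected. One of them is $\realworld$.
\item $Y$-worlds form the goal. The speaker must retain enough of them to outweigh the $X$-worlds.
\item $Z$-worlds lie outside the goal. They are heavy enough that the speaker must reject them.
\end{itemize}
Figure~\ref{fig::is} gives the construction.

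\begin{figure}[ht]
\begin{reduction}
Let $G = \tuple{V,A}$ be a graph with $n \ge 3$ vertices, and let $q \ge 4$.
\begin{itemize}
\item $\Omega$ is the disjoint union of
  \begin{itemize}
  \item a set $X$ of $n^{q-2}$ worlds of weight $1$,
  \item the set $Y = V^q$, whose worlds have weight $1$, and
  \item the set $Z = A$, whose worlds have weight $n^{2q}$.
  \end{itemize}
\item $F = \{F_u \mid u \in V\}$, where $F_u$ rejects exactly
  the tuples of $Y$ and the edges of $Z$ in which $u$ occurs.
\item $E = Y$.
\end{itemize}
In the \emph{uniform version}, each $Z$-world is replaced by $n^{2q}$ copies of weight $1$.
\end{reduction}
\caption{Reduction from \textsc{Independent Set}.}
\label{fig::is}
\end{figure}

\subsection{Properties of the reduction}

\begin{lemma}\label{lemma::is}
  In both versions, $\opt \ge n/(n+1)$ if $G$ is positive,
  and $\opt \le n^{3-q}$ if $G$ is negative.
\end{lemma}

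\begin{proof}
  Every observation has the form $\{F_u \mid u \notin I\}$ for some $I \subseteq V$.
  It retains $X$, the tuples of $I^q$, and the edges inside $I$.
  If $I$ is not independent, the probability of $E$ is at most $n^q/n^{2q} = n^{-q}$.
  If $I$ is independent, it equals $|I|^q/(|I|^q + n^{q-2})$.
  This is at least $n/(n+1)$ when $|I|^q \ge n^{q-1}$,
  and at most $n^{3-q}$ when $|I|^q \le n$.
\end{proof}

\begin{theo}\label{theo::np}
  For every rational $\tau \in (0,1)$ and every $\varepsilon \in (0,1/2)$,
  $(\tau, N^{\varepsilon-1})$-\textsc{Persuasion} is \textsc{np}-hard,
  and so is $(\tau, N^{\varepsilon-1/2})$-\textsc{Persuasion} on uniform PPIs.
\end{theo}

\begin{proof}
  The reduction is polynomial for fixed $q$,
  and $n^{3-q} < \tau \le n/(n+1)$ when $n$ is large.
  We have $N \le n^{q+1}$ in the first version and $N \le n^{2q+2}$ in the uniform one.
  Hence $n^{3-q}$ is at most $N^{-(q-3)/(q+1)}$ and $N^{-(q-3)/(2q+2)}$ respectively.
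  Apply Lemma~\ref{lemma::is} with $q \ge 4/\varepsilon$.
\end{proof}

In particular, the threshold $1$, shown to be tractable in \cite{gra},
is the only positive threshold that is tractable unless \textsc{p = np}.

\section{Tight Complexity of Approximate Persuasion}\label{sec::tight}

A factor $N^\varepsilon$ separates Theorems~\ref{theo::algo} and~\ref{theo::np},
and \textsc{np}-hardness is unlikely to close it.
Indeed, with blocks of size $\log^2 N$,
our algorithm beats both ratios by an unbounded factor in quasi-polynomial time.
We therefore start from a parameterised problem.

\subsection{Clique}

A \emph{$k$-clique} is a set of $k$ pairwise adjacent vertices.
\textsc{Clique} asks whether a graph $G$ with $n$ vertices has a $k$-clique; we assume $k \ge 3$.
A \emph{fixed-parameter} algorithm runs in time $f(k)\,n^{O(1)}$ for a computable $f$.
As \textsc{Clique} is \textsc{w[1]}-complete \cite{df},
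the hypothesis that it has no randomised fixed-parameter algorithm
is the randomised form of \textsc{fpt} $\neq$ \textsc{w[1]}.

Fix a rational $\tau \in (0,1)$.
From now on, ``for large $n$'' means for all $n$ above a bound computable from $k$.
``With high probability'' means that, for large $n$,
the probability of failure is $O(1/n)$ with an absolute constant.
By adding isolated vertices, we may assume that $n$ is large
and that $h = \log n$ is an integer multiple of $k^2$.
This multiplies $n$ by at most a computable function of $k$.

A graph is \emph{$d$-sparse} if every set $U$ of its vertices contains at most $d|U|$ edges.
Our first step makes all small subgraphs sparse.
Let $G'$ be obtained from $n$ disjoint copies of $G$
by keeping each edge independently with probability $\theta = n^{-1/k^2}$.
Its vertex set $V'$ has size $n^2$.
We write $G'[U]$ for the subgraph induced by $U \subseteq V'$.

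\begin{lemma}\label{lemma::sparse}
  If $G$ has no $k$-clique, then neither has $G'$.
  If $G$ has one, then so has $G'$ with high probability.
  In both cases, with high probability,
  $G'[U]$ is $8k^2$-sparse for all $U$ with $|U| \le h$.
\end{lemma}

\begin{proof}
  The first claim is clear.
  A $k$-clique survives in a given copy with probability $\theta^{k(k-1)/2} \ge n^{-1/2}$,
  so it is lost in all copies with probability at most $\exp(-\sqrt n)$.

  Let $d = 8k^2$.
  For large $n$, we have $h^2\theta \le n^{-1/(2k^2)}$.
  A given set of $v$ vertices, $1 \le v \le h$,
  therefore contains $dv$ edges or more with probability at most $(v^2\theta)^{dv} \le n^{-4v}$.
  There are at most $n^{2v}$ such sets, and $\sum_{v \ge 1} n^{-2v} \le 2/n^2$.
\end{proof}

\subsection{Random Clique-Free Graphs}

As in \cite{gr}, the objects to be rejected will be graphs without a $k$-clique,
because each of them misses an edge of every $k$-clique.
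Conversely, every small set of edges without a $k$-clique should lie inside some of these graphs.
The hashing construction of \cite{gr} pays a factor $2^{O(v \log v)}$ to handle sets of size $v$.
We can only afford $2^{O(v)}$, with a constant depending on $k$,
and we show that this is enough for sparse graphs.

The idea is to let each vertex guess a description of its neighbourhood.
For bounded degree, descriptions of constant length suffice;
this is behind the theorem of H\"aggkvist and Hell \cite{hh} on universal clique-free graphs.
Our graphs may have large degrees,
so we use descriptions whose length is constant only on average.

Fix an integer $d \ge 1$ and let $D = 4d$.
A \emph{geometric} variable takes the value $i \ge 1$ with probability $2^{-i}$.
We define a random graph $B$ on $V'$.
Every vertex $u$ receives a \emph{name}, which is an infinite sequence of fair bits.
It also makes a \emph{guess}, which consists of
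\begin{itemize}
\item a geometric \emph{rank} $r(u)$ and a geometric \emph{length} $\ell(u)$;
\item a uniform number $s(u) \in \{0,\dots,D\}$;
\item uniform bit \emph{strings} $a_1(u),\dots,a_{s(u)}(u)$ of length $\ell(u)$;
\item a uniformly random simple graph $M(u)$ on $\{1,\dots,s(u)\}$,
  replaced by the edgeless graph if it has a $(k-1)$-clique.
\end{itemize}
All these choices use independent random bits.
Two strings are \emph{compatible} if one is a prefix of the other.

\begin{defi}
  A vertex $u$ \emph{accepts} a vertex $w$ \emph{through} the index $i \in \{1,\dots,s(u)\}$ if
  \begin{enumerate}
  \item[(a)] $a_i(u)$ is a prefix of the name of $w$, and
  \item[(b)] every index $j$ such that $a_j(u)$ is compatible with one of the strings guessed by $w$
    is adjacent to $i$ in $M(u)$.
  \end{enumerate}
  Two vertices of different ranks are adjacent in $B$
  if the one of lower rank accepts the other through some index.
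  Two distinct vertices of equal rank are adjacent if each accepts the other.
\end{defi}

Only the first $\max_u \ell(u)$ bits of each name are read.
Hence $B$ can be sampled in expected time $f(k,d)\,n^{O(1)}$ for a computable $f$.

\begin{lemma}\label{lemma::free}
  $B$ never has a $k$-clique.
\end{lemma}

\begin{proof}
  Suppose that $Q$ is a $k$-clique, and let $u \in Q$ have minimum rank.
  Then $u$ accepts each other vertex $w \in Q$ through some index $i_w$.
  Take distinct $w,z \in Q \setminus \{u\}$, named so that $r(w) \le r(z)$.
  Since $w$ accepts $z$, one of the strings of $w$ is a prefix of the name of $z$.
  So is $a_{i_z}(u)$, and these two strings are thus compatible.
  By (b), $i_z$ is adjacent to $i_w$ in $M(u)$; in particular $i_z \neq i_w$.
  The indices $i_w$ therefore form a $(k-1)$-clique of $M(u)$, which is impossible.
\end{proof}

\begin{lemma}\label{lemma::contain}
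  Let $H$ be a $d$-sparse graph without a $k$-clique, on a set of $v$ vertices of $V'$.
  Then $B$ contains all edges of $H$ with probability at least $2^{-12D^4v}$.
\end{lemma}

\begin{proof}
  We may assume $v \ge 1$.
  We define a correct guess for each vertex of $H$,
  show that correct guesses produce all edges of $H$,
  and bound their probability.

  \emph{Ranks.}
  We use the standard peeling of a sparse graph (see, e.g., \cite{be}).
  In round $i = 1,2,\dots$, remove simultaneously all vertices $u$
  of degree at most $D$ in what remains of $H$, and set $r^*(u) = i$ for them.
  The remaining graph always has average degree at most $2d = D/2$,
  so each round removes at least half of its vertices.
  Hence $\sum_u r^*(u) \le 2v$.
  Let $\Out(u)$ be the set of neighbours $w$ of $u$ in $H$ with $r^*(w) \ge r^*(u)$,
  listed in a fixed order.
  By construction, $|\Out(u)| \le D$.

  \emph{Lengths.}
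  A \emph{conflict} is a tuple $\tuple{u,w,y,z}$
  with $w,y \in \Out(u)$, $z \in \Out(w)$ and $y \neq z$; we allow $y = w$.
  There are at most $D^3v$ conflicts.
  The \emph{cost} of a conflict is the first position at which the names of $y$ and $z$ differ.
  It is geometric, so its mean is $2$.
  By Markov's inequality, the total cost is at most $4D^3v$ with probability at least $1/2$.
  Fix names for which this holds.
  Let $\ell^*(u)$ be $1$ plus the total cost of the conflicts whose first or second component is $u$.
  Then
  \[
    \sum_u \ell^*(u) \ \le\ v + 8D^3v \ \le\ 9D^3v.
  \]

  \emph{Correct guesses.}
  The guess of $u$ is \emph{correct} if
  \begin{itemize}
  \item $r(u) = r^*(u)$, $\ell(u) = \ell^*(u)$ and $s(u) = |\Out(u)|$;
  \item each $a_i(u)$ is a prefix of the name of the $i$th vertex of $\Out(u)$;
  \item $i$ and $j$ are adjacent in $M(u)$
    iff the $i$th and $j$th vertices of $\Out(u)$ are adjacent in $H$.
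  \end{itemize}
  The last graph has no $(k-1)$-clique, since $H$ has no $k$-clique,
  so it is a possible value of $M(u)$.

  Assume that all vertices of $H$ guess correctly.
  To see that $B$ contains the edges of $H$,
  it suffices to show that each $u$ accepts the $i$th vertex $w$ of $\Out(u)$ through $i$.
  Condition (a) is immediate.
  For (b), suppose that $a_j(u)$ is compatible with $a_m(w)$.
  Let $y$ be the $j$th vertex of $\Out(u)$ and $z$ the $m$th vertex of $\Out(w)$.
  If $y \neq z$, then $\tuple{u,w,y,z}$ is a conflict,
  and both $\ell^*(u)$ and $\ell^*(w)$ are at least its cost.
  The two strings then differ at that position, a contradiction.
  Hence $y = z$ is a neighbour of $w$ in $H$, and $j$ is adjacent to $i$ in $M(u)$.

  \emph{Probability.}
  Given the names, the guesses are independent, and that of $u$ is correct with probability at least
  \[
    2^{-r^*(u)} \cdot 2^{-\ell^*(u)} \cdot \frac{1}{D+1} \cdot 2^{-D\ell^*(u)} \cdot 2^{-D(D-1)/2}
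    \ \ge\ 2^{-r^*(u) - (D+1)\ell^*(u) - D^2}.
  \]
  We multiply these bounds and include the factor $1/2$ for the names.
  As $D \ge 4$, the negative logarithm of the result is at most
  \[
    1 + 2v + 9(D+1)D^3v + D^2v \ \le\ 12D^4v.
  \]
\end{proof}

\subsection{Reduction}

Each world is now a graph on $V'$,
and each event states that a given edge of $G'$ is present.
\begin{itemize}
\item $X$-worlds are complete graphs, so they are never rejected.
\item $Y$-worlds are complete graphs on random subsets of $V'$.
  Sampling them, rather than listing all possibilities,
  is in the spirit of the randomised graph products of Berman and Schnitger \cite{bs}.
\item $Z$-worlds are independent samples of $B$.
\end{itemize}
The parameters are chosen to produce the following two effects.
\begin{enumerate}
\item
  Disclosing the edges of a $k$-clique rejects all $Z$-worlds,
  and retains a fraction of the $Y$-worlds that is bounded below in terms of $k$ alone.
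\item
  If there is no $k$-clique, $Y$-worlds disappear faster than $Z$-worlds as more vertices are mentioned.
  This remains true until at most $\log n$ of the $Y$-worlds are left,
  and these are outweighed by the $X$-worlds.
\end{enumerate}
Figure~\ref{fig::clique} gives the construction in two versions.
We let $\alpha(N) = N/\log N$ in the general version
and $\alpha(N) = \sqrt{N/\log N}$ in the uniform one.

\begin{figure}[t]
\begin{reduction}
Let $G$ have $n = 2^h$ vertices, and sample $G'$ as above. Set
\[
  d = 8k^2, \qquad \beta = 2^{-12(4d)^4}, \qquad p = \beta^2/64, \qquad \delta = p^k,
\]
\[
  \tuple{g,\lambda} =
  \begin{cases}
    \tuple{n,\ n} & \text{in the general version,}\\
    \tuple{\lfloor \sqrt{nh} \rfloor,\ 1} & \text{in the uniform version,}
  \end{cases}
  \qquad
  x = \lfloor (1-\tau)\delta g/2 \rfloor.
\]
Independently of each other and of $G'$, sample
\begin{itemize}
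\item sets $S_1,\dots,S_g \subseteq V'$,
  each containing every vertex independently with probability $p$;
\item graphs $B_1,\dots,B_n$, each distributed as $B$ with parameters $k$ and $d$.
\end{itemize}
The PPI has threshold $\tau$ and the following components.
\begin{itemize}
\item $\Omega$ is the disjoint union of
  \begin{itemize}
  \item $X = \{X_1,\dots,X_x\}$, whose worlds have weight $1$, with $\realworld = X_1$,
  \item $Y = \{Y_1,\dots,Y_g\}$, whose worlds have weight $1$, and
  \item $Z = \{Z_1,\dots,Z_n\}$, whose worlds have weight $\lambda$.
  \end{itemize}
\item $F = \{F_e \mid e \text{ is an edge of } G'\}$, where
  \[
    F_e = X \cup \{Y_i \mid e \subseteq S_i\} \cup \{Z_j \mid e \text{ is an edge of } B_j\}.
  \]
\item $E = Y$.
\end{itemize}
\end{reduction}
\caption{Reduction from \textsc{Clique}.}
\label{fig::clique}
\end{figure}

\subsection{Properties of the reduction}

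For large $n$, both versions satisfy
\begin{equation}\label{eq::params}
  g \le n, \qquad g^2 \le \lambda n h, \qquad
  1 \le \frac{(1-\tau)\delta g}{4} \le x \le \frac{g}{2}, \qquad n \le N \le 3n.
\end{equation}
There are at most $n^3$ events,
and the PPI is built in expected time $f(k)\,n^{O(1)}$ for a computable $f$.

For $U \subseteq V'$, let $y(U)$ be the number of indices $i$ with $U \subseteq S_i$.
Let $z(U)$ be the number of indices $j$ such that $B_j$ contains all edges of $G'[U]$.

\begin{lemma}\label{lemma::yes}
  If $G$ has a $k$-clique, then $\opt \ge \tau$ with high probability.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lemma::sparse}, we may fix $G'$ with a $k$-clique $Q$.
  The variable $y(Q)$ is binomial with mean $\delta g$.
  By (\ref{eq::chernoff}), it is at least $\delta g/2$ except with probability $\exp(-\delta g/8)$.
  In that case $x \le (1-\tau)\,y(Q)$.

  Let $R = \{F_e \mid e \subseteq Q\}$.
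  By Lemma~\ref{lemma::free}, each $B_j$ misses an edge of $Q$, so $R$ rejects all $Z$-worlds.
  Thus
  \[
    \prob{E}{R} = \frac{y(Q)}{y(Q) + x} \ \ge\ \frac{1}{2-\tau} \ \ge\ \tau.
  \]
\end{proof}

\begin{lemma}\label{lemma::y}
  With high probability, every $U \subseteq V'$ satisfies $y(U) \le \max\{g\beta^{2|U|},\ h\}$.
\end{lemma}

\begin{proof}
  This is trivial for $U = \emptyset$.
  Let $|U| = v \ge 1$ and $t = \max\{g\beta^{2v}, h\}$.
  The variable $y(U)$ is binomial with mean $gp^v \le 64^{-v}t$.
  By (\ref{eq::chernoff}),
  \[
    \Pr[y(U) \ge t] \ \le\ (3 \cdot 64^{-v})^t \ \le\ 16^{-vh} \ =\ n^{-4v}.
  \]
  There are at most $n^{2v}$ sets of size $v$,
  so the total probability of failure is at most $2/n^2$.
\end{proof}

\begin{lemma}\label{lemma::z}
  If $G$ has no $k$-clique, then with high probability,
  every $U \subseteq V'$ with $\beta^{|U|} \ge n^{-1/2}$ satisfies $z(U) \ge n\beta^{|U|}/2$.
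\end{lemma}

\begin{proof}
  These sets have at most $h$ vertices.
  By Lemma~\ref{lemma::sparse}, we may fix $G'$ so that, for each of them,
  $G'[U]$ is $d$-sparse and has no $k$-clique.
  By Lemma~\ref{lemma::contain}, $z(U)$ is then binomial
  with mean at least $n\beta^{|U|} \ge \sqrt n$.
  By (\ref{eq::chernoff}) and a union bound,
  the probability of failure is at most $(n^2+1)^h \exp(-\sqrt n/8)$,
  which is below $1/n$ for large $n$.
\end{proof}

\begin{coro}\label{coro::no}
  Let $\kappa = 16/((1-\tau)\delta)$, which depends only on $k$ and $\tau$.
  If $G$ has no $k$-clique, then $\opt \le \kappa/\alpha(N)$ with high probability.
\end{coro}

\begin{proof}
  Assume that the conclusions of Lemmas~\ref{lemma::y} and~\ref{lemma::z} hold.
  Any observation can be written as $R = \{F_e \mid e \in A\}$ for a set $A$ of edges of $G'$.
  Let $U$ be the set of their endpoints, and let $v = |U|$.
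  Then $R$ retains all $X$-worlds, exactly $y(U)$ of the $Y$-worlds,
  and at least $z(U)$ of the $Z$-worlds.
  Hence
  \[
    \prob{E}{R} \ \le\ \frac{y(U)}{x + \lambda z(U)}.
  \]
  If $y(U) \le h$, this is at most $h/x$.
  Otherwise, Lemma~\ref{lemma::y} gives $h < y(U) \le g\beta^{2v}$.
  As $g \le n$, it follows that $\beta^v \ge n^{-1/2}$, and Lemma~\ref{lemma::z} applies.
  Using (\ref{eq::params}), we obtain the same bound:
  \[
    \prob{E}{R} \ \le\ \frac{g\beta^{2v}}{\lambda n \beta^v/2}
    \ \le\ \frac{2g}{\lambda n} \ \le\ \frac{2h}{g} \ \le\ \frac{h}{x}.
  \]
  Therefore $\opt \le h/x \le \kappa h/(4g)$.

  It remains to check that $h/g \le 4/\alpha(N)$.
  Recall that $n \le N \le 3n$.
  In the general version, $h/g = (\log n)/n \le 3(\log N)/N$.
  In the uniform version, $h/g \le 2\sqrt{h/n} \le 4\sqrt{(\log N)/N}$.
\end{proof}

\begin{theo}\label{theo::main}
  Assume that \textsc{Clique} has no randomised fixed-parameter algorithm.
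  Let $\tau \in (0,1)$ be rational,
  and let $\gamma: \mathbb{N} \to \mathbb{Q}_{>0}$ be computable, non-decreasing and unbounded.
  Then no randomised polynomial-time algorithm solves
  \begin{itemize}
  \item $\big(\tau,\ \gamma(N)(\log N)/N\big)$-\textsc{Persuasion}, or
  \item $\big(\tau,\ \gamma(N)\sqrt{(\log N)/N}\big)$-\textsc{Persuasion} on uniform PPIs.
  \end{itemize}
  Moreover, no such algorithm achieves, for all sufficiently large $N$,
  the ratio $N/(\gamma(N)\log N)$ in general
  or the ratio $\sqrt{N/\log N}/\gamma(N)$ on uniform PPIs.
\end{theo}

\begin{proof}
  Suppose that an algorithm solves one of the two problems.
  By repetition, we may assume that it errs with probability at most $1/10$.
  Given $G$ and $k$, pad $G$ so that $\gamma(n) \ge \kappa$
  and so that $\kappa/\alpha(N) < \tau$ for all $N \ge n$.
  The required size is computable from $k$.
  Apply the matching version of the reduction,
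  aborting if it exceeds ten times the bound on its expected running time,
  and run the algorithm on the result.

  If $G$ has a $k$-clique, Lemma~\ref{lemma::yes} gives $\opt \ge \tau$ with high probability.
  If it has none, Corollary~\ref{coro::no} gives, with high probability,
  both $\opt \le \gamma(N)/\alpha(N)$ and $\opt < \tau$.
  We thus decide \textsc{Clique} with error at most $1/10 + 1/10 + O(1/n) < 1/3$,
  in fixed-parameter time.
  This contradicts the assumption.

  Finally, an algorithm of ratio $\alpha(N)/\gamma(N)$
  would solve $\big(1/2,\ \gamma(N)/(3\alpha(N))\big)$-\textsc{Persuasion}
  for all sufficiently large $N$.
  The same argument, applied to $\gamma/3$, rules this out.
\end{proof}

The computability of $\gamma$ is only used to compute the padding.
Without it, the proof shows that any ratio $o(\alpha(N))$ yields a single exponent $c$
such that, for every fixed $k$, $k$-cliques can be detected in randomised time $O(n^c)$.
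We do not know how to make the reduction deterministic,
which would give the bounds for deterministic algorithms under \textsc{fpt} $\neq$ \textsc{w[1]} alone.

\end{document}
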